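# Expected Shortfall Regression via Pooled Residuals: Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected shortfall (ES) summarizes a tail of a distribution by its mean, and ES regression describes how that mean moves with covariates. Superquantile regression minimizes a convex functional of the pooled residual distribution. A recent example shows that it misses the ES coefficients under heterogeneity. We ask how much better any other functional could do. We express the worst first-order bias of every convex law-invariant criterion by an index between 0 and 1. For superquantile regression, the index vanishes exactly at exponential tails and has supremum 1. No criterion can adapt to the residual law: near any smooth law, a fixed score is minimax, including the constant. Over all smooth laws, the minimax index is $1/\sqrt2$ at every quantile level, and an explicit criterion attains it. Among weighted averages of quantiles, only the mean and single quantiles escape first-order bias. Finally, in homoscedastic models we find the least possible efficiency of superquantile regression relative to standard ES regression. It is given by the Airy function and equals 0.910 at level 0.9.

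## 1 Introduction

For a continuous random variable $Y$ with quantile function $Q_Y$, the upper expected shortfall (ES) at level $\tau\in(0,1)$ is
$$v_{[Y]}(\tau)=\frac1{1-\tau}\int_\tau^1Q_Y(u)\,du=\min_t\Big\{t+\frac{E(Y-t)_+}{1-\tau}\Big\}.\tag{1}$$
It is used to set capital requirements and to compare groups whose outcomes differ mainly in one tail. Given covariates $X\in\mathbb R^p$, the linear ES model is
$$v_{[Y\mid X]}(\tau,x)=a+x^Tb.\tag{2}$$
Our interest is in the slope $b$. The ES is not elicitable, meaning that it does not minimize an expected loss (Weber 2006; Gneiting 2011). Two lines of work respond to this fact.

The first estimates other features of the conditional distribution. It includes joint quantile and ES regression (Fissler and Ziegel 2016; Dimitriadis and Bayer 2019) and two-step methods (Barendse 2020; He, Tan and Zhou 2023). It also includes the i-Rock method of Li, Zhang and He (2026), which starts from an initial conditional ES process.

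The second replaces the expected loss by a more general convex functional of the law of the residual, pooled over covariate values. This is the generalized regression of Rockafellar, Uryasev and Zabarankin (2008) and Rockafellar and Uryasev (2013). Its version for the ES is superquantile regression (Rockafellar, Royset and Miranda 2014), which Grechuk et al. (2026) describe as a way around non-elicitability. It is consistent in homoscedastic models (Rockafellar and Royset 2018). Li, Zhang and He (2026), however, give a heteroscedastic model with $b=0.5$ in which it returns $0.704$.

That example concerns one functional. Was the functional poorly chosen, and how close can the best one come? Non-elicitability does not settle this. Its proof rests on the change in the ES when groups with equal ES are mixed. That change concerns the intercept, and for smooth laws it is quadratic in the difference between the groups. Indeed, some non-elicitable coherent risk measures have a pooled criterion with no first-order bias (Section 3.3).

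We obtain the following results.

1. The first-order bias of a criterion is the sine of an explicit angle. Superquantile regression is correct to first order exactly when the tail is exponential.
2. We solve the local and global minimax problems over all convex law-invariant criteria, with sharp constants. We also construct a criterion whose index is strictly smaller than that of superquantile regression at every non-exponential tail.
3. Among all weighted averages of quantiles, first-order bias can be avoided only for the mean and for a single quantile.
4. We find the sharp lower bound for the efficiency of superquantile regression relative to the i-Rock and two-step estimators in homoscedastic models.

Section 2 introduces the bias index, and Section 3 gives the minimax and classification results. Section 4 treats efficiency, Section 5 gives numerical values, and Section 6 concludes. The proofs are in the Supplement.

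## 2 A pooled-residual approach for ES regression

We work on an atomless probability space and fix $\tau\in(0,1)$. A *criterion* is a functional $\mathcal D$ satisfying the following condition.

**Condition P.** The map $\mathcal D:L^2\to\mathbb R$ is convex and continuous, and $\mathcal D(Z)$ depends only on the law of $Z$. Moreover, $\mathcal D(Z+c)=\mathcal D(Z)$ for constants $c$, and $\mathcal D(Z)>\mathcal D(0)$ for nonconstant $Z$.

The population slope associated with $\mathcal D$ is
$$\tilde b\in\operatorname*{argmin}_t\ \mathcal D(Y-X^Tt).\tag{3}$$
Profiling the intercept out of any finite, law-invariant regular error measure gives a criterion (Rockafellar and Uryasev 2013). Least squares, quantile, expectile and composite quantile regression are all of this form.

We regard functions on $(0,1)$ as random variables under Lebesgue measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $\angle(f,g)=\arccos\operatorname{corr}(f,g)$. Each nonconstant, nondecreasing $\phi\in L^2(0,1)$ defines the *rank criterion* $\operatorname{cov}(\phi,Q_Z)$ of Jaeckel (1972).

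By Proposition 3 of Rockafellar, Royset and Miranda (2014) and Fubini's theorem, the superquantile slope solves (3) for the rank criterion
$$\mathcal D_{\rm SQ}(Z)=\frac1{1-\tau}\int_\tau^1v_{[Z]}(u)\,du-EZ=\operatorname{cov}(\phi_{\rm SQ},Q_Z),\qquad\phi_{\rm SQ}(u)=\frac1{1-\tau}\Big(\log\frac{1-\tau}{1-u}\Big)_+ .$$
For related representations through composite quantile regression, see Golodnikov, Kuzmenko and Uryasev (2019) and Tu et al. (2026).

Let $\mathcal F$ be the set of laws $F$ with finite variance whose quantile function $Q$ is continuously differentiable on $(0,1)$, with $Q'>0$. For $Z\sim F\in\mathcal F$, put
$$q=Q(\tau),\qquad g_F=(Q-q)_+,\qquad m_1=\operatorname{var}(Z\mid Z>q),\qquad m_2=v_{[Z]}(\tau)-q.$$
On the rank scale, the influence function of the ES is $g_F/(1-\tau)$, centered. Its variance is
$$\sigma_F^2=(m_1+\tau m_2^2)/(1-\tau).\tag{4}$$

A *score* of $\mathcal D$ at $F$ is a subgradient $\psi\in L^2(0,1)$ of $\mathcal D$ at $Q$. Scores exist by continuity and have mean zero by translation invariance. They are nonzero because $\langle\psi,Q\rangle\ge\mathcal D(Q)-\mathcal D(0)>0$. We define the *bias index*
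$$B(\mathcal D,F)=\sup\{\sin\angle(\psi,g_F):\psi\text{ is a score of }\mathcal D\text{ at }F\}.\tag{5}$$

To interpret the index, let $Z=Y-X^T\tilde b$ be the fitted residual.

**Condition G.** The variables $X$ and $Y$ are square integrable, $\Sigma=\operatorname{var}(X)$ is positive definite, and $Z\sim F\in\mathcal F$. Given $X=x$, the law of $Z$ has a density that is at least $\underline f>0$ between $q$ and the conditional $\tau$-quantile.

We measure the dependence left in the residual by
$$\rho=\sup_{d,h}\operatorname{corr}\{d^TX,h(Z)\},\qquad\rho_4=\big[E\{\Pr(Z\le q\mid X)-\tau\}^4\big]^{1/4},$$
and write $\|d\|_\Sigma=(d^T\Sigma d)^{1/2}$.

**Theorem 2.1.** *Let $\mathcal D$ be a criterion and $F\in\mathcal F$.*

*(i) Under model (2) and Condition G,*
$$\|\tilde b-b\|_\Sigma\le B(\mathcal D,F)\,\sigma_F\,\rho+\frac{\rho_4^2}{2(1-\tau)\underline f}.\tag{6}$$

*(ii) For every $\eta>0$ there is a bounded $h$, with mean zero and norm one, that has the following property. Let $U$ be uniform on $(0,1)$, and let*
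$$Y=Q(U),\qquad\Pr(X=\pm1\mid U)=\{1\pm\epsilon h(U)\}/2 .$$
*For all small $\epsilon>0$, model (2) and Condition G hold, and $\tilde b=0$ is the unique solution of (3). Moreover, $\rho=\epsilon$, $\rho_4\le\epsilon$, and*
$$b\ge\{B(\mathcal D,F)-\eta\}\,\sigma_F\,\epsilon .$$

Thus $B$ is the best constant in the leading term of (6). Part (ii) gives a second reading. To first order, the largest ES slope that dependence of size $\epsilon$ can produce is $\sigma_F\epsilon$. The index is the fraction of that slope which can be present while the criterion reports no effect.

**Corollary 1.** *We have $B(\mathcal D_{\rm SQ},F)=\sin\angle(\phi_{\rm SQ},g_F)$. This is zero if and only if $Z-q$ is exponential given $Z>q$. Its supremum over $\mathcal F$ is 1.*

## 3 Limits of pooled criteria under heterogeneity

### 3.1 Local results

For a given $F$, the rank criterion with $\phi=g_F$ has index zero at $F$. At another law $F_*$, its index is $\sin\angle(g_{F_*},g_F)$, because its score does not move. The score of a general criterion does move with the residual law, so one might hope to make it follow $g_{F_*}$, at least in part.

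Let $N_\eta(F)$ consist of the laws $F_*\in\mathcal F$ whose quantile functions satisfy $\sup|Q_*-Q|+\sup|Q_*'-Q'|\le\eta$.

**Theorem 3.1.** *For every $F\in\mathcal F$ and $\eta>0$, as $\delta\downarrow0$,*
$$\inf_{\mathcal D}\ \sup\big\{B(\mathcal D,F_*):F_*\in N_\eta(F),\ \angle(g_{F_*},g_F)\le\delta\big\}=\delta+o(\delta).$$
*The rank criterion with $\phi=g_F$ attains this value to first order.*

In the worst case, a moving score therefore gains nothing over a fixed one. In particular, every criterion has first-order bias at laws arbitrarily close to the normal law, or to any other member of $\mathcal F$.

The proof constructs a closed path of distributions along which a more accurate criterion would have to keep increasing. Closed paths were used by Ville to rule out utility functions in demand theory; see Hurwicz and Richter (1979). Integrability conditions in a finite-dimensional parameter also underlie the efficiency gap of Dimitriadis, Fissler and Ziegel (2020).

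Pooled residuals do carry enough information for first-order accuracy. Suppose that $\tilde b$ instead solves the estimating equation $\operatorname{cov}\{X,(Z-q)_+\}=0$, with $q$ the pooled quantile. Identity (A.2) in the Supplement then gives (6) without its first term. Theorem 3.1 shows that no criterion has this equation as its first-order condition.

### 3.2 A minimax criterion

The two variance components in (4) define an angle
$$\theta(F)=\arctan\sqrt{m_1/(\tau m_2^2)}\in(0,\pi/2).$$
It equals $\angle(g_F,I)$, where $I=\mathbf 1_{(\tau,1)}$ is the uncentered score of quantile regression.

For $\gamma\in(0,\pi/2)$, let $\Phi_\gamma$ be the set of nondecreasing functions $\phi$ such that
$$\phi=0\text{ on }(0,\tau),\qquad\int_0^1\phi=1,\qquad\operatorname{var}(\phi)\le\frac{\tau}{(1-\tau)\cos^2\gamma}.$$
We propose the criterion
$$\mathcal D_\gamma(Z)=\max_{\phi\in\Phi_\gamma}\operatorname{cov}(\phi,Q_Z).\tag{7}$$
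The norm constraint is that of the higher moment risk measures of Krokhmal (2007). Here it is combined with a restriction of the weights to the tail.

**Proposition 1.** *If $\theta(F)\ge\gamma$, then $B(\mathcal D_\gamma,F)=\sin\{\theta(F)-\gamma\}$. Otherwise $B(\mathcal D_\gamma,F)\le\sin\gamma$.*

**Theorem 3.2.** *For every $\bar\theta\in(0,\pi/2]$,*
$$\min_{\mathcal D}\ \sup\{B(\mathcal D,F):F\in\mathcal F,\ \theta(F)\le\bar\theta\}=\sin(\bar\theta/2),$$
*and $\mathcal D_{\bar\theta/2}$ attains the minimum. In particular, for every $\tau$,*
$$\min_{\mathcal D}\ \sup_{F\in\mathcal F}B(\mathcal D,F)=1/\sqrt2 .$$

By Theorem 2.1(ii), every criterion can report a zero slope when the ES slope is 70% of the largest that the dependence permits. The minimax criterion $\mathcal D_{\pi/4}$ allows its weights twice the variance of the ES weights $I/(1-\tau)$.

Another member of the family improves on superquantile regression at every law.

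**Corollary 2.** *Let $\gamma_0=\arctan\tau^{-1/2}$. For every $F\in\mathcal F$,*
$$B(\mathcal D_{\gamma_0},F)\le B(\mathcal D_{\rm SQ},F),$$
*with strict inequality unless the tail is exponential. Moreover, $B(\mathcal D_{\gamma_0},F)\le(1+\tau)^{-1/2}$.*

At $\tau=0.9$ the last bound is $0.725$, close to the minimax value $0.707$. By Proposition 1, $\mathcal D_{\gamma_0}$ is correct to first order whenever $m_1=m_2^2$. Superquantile regression needs the whole tail to be exponential.

### 3.3 Comparisons with other risk measures

For a probability measure $\mu$ on $(0,1)$, let $T_\mu(F)=\int Q\,d\mu$. This class includes the ES, trimmed means, range value-at-risk and spectral risk measures.

For a continuously differentiable $A$, let $LA$ be the mean-zero function with Stieltjes measure
$$d(LA)=A'\,d\mu,$$
when such a function exists. The influence function of $T_\mu$ on the rank scale is $LQ$. Let $\mathcal F_\mu$ be the set of $F\in\mathcal F$ with $LQ\in L^2$, and define $B_\mu$ by putting $LQ$ in place of $g_F$ in (5). When $\mu$ is uniform on $(\tau,1)$, we recover $B$.

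**Theorem 3.3.** *If $\mu$ is Lebesgue measure or a point mass, some criterion has $B_\mu=0$ throughout $\mathcal F_\mu$. For every other $\mu$, every $F\in\mathcal F_\mu$ and every $\eta>0$,*
$$\inf_{\mathcal D}\ \sup\{B_\mu(\mathcal D,F_*):F_*\in N_\eta(F)\cap\mathcal F_\mu\}>0 .$$

Kou and Peng (2016) and Wang and Ziegel (2015) show that the mean and the quantiles are the only elicitable distortion risk measures. Theorem 3.3 reaches the same list while asking only for first-order accuracy, near one law, from a criterion that need not be an expected loss. Outside this class the two properties differ.

**Case 3.1.** Fix $\alpha\in(1/2,1)$ and let $\ell(z)=|\alpha-\mathbf 1(z<0)|z^2$. With $Z^*$ an independent copy of $Z$, put
$$\mathcal D(Z)=\min_cE\,\ell\{(Z+Z^*)/2-c\}.$$
This is a criterion. The minimizer $T$ is the $\alpha$-expectile of $(Z+Z^*)/2$, and it inherits coherence from the expectile. Differentiation shows that the score of $\mathcal D$ and the influence function of $T$ are both proportional to $z\mapsto E\ell'\{(z+Z^*)/2-T\}$. The corresponding bias index is therefore zero.

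Nevertheless, $T$ is not elicitable. Take a normal law $F$ with $T(F)=0$. Its own $\alpha$-expectile is positive. Under the mixture of $F$, with weight $s\in(0,1)$, and the point mass at zero,
$$E\ell'\{(Z+Z^*)/2\}=2s(1-s)E_F\ell'(Z/2)>0 .$$
Thus the level set $\{T=0\}$ is not convex.

## 4 Superquantile regression under homogeneity

Li, Zhang and He (2026, Case 3.1) compare several ES estimators in the homoscedastic model. The i-Rock and two-step slopes both have asymptotic covariance $\sigma_F^2\Sigma^{-1}$, the smallest in their comparison. Superquantile regression is also consistent in this model, so we add it to the comparison.

**Condition H.** We observe $Y_i=x_i^Tb+e_i$ for $i=1,\dots,n$. The design is fixed and bounded, and $n^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^T$ tends to a positive definite $\Sigma$. The errors are independent with law $F\in\mathcal F$, whose density $f$ is absolutely continuous and has finite Fisher information.

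Let
$$\Lambda=\frac1{1-\tau}\int_\tau^1\frac{f\{Q(u)\}}{1-u}\,du$$
be the mean hazard rate in the tail. Let $\hat b$ minimize $\mathcal D_{\rm SQ}$ evaluated at the empirical law of the residuals. Classical rank theory gives its limit.

**Proposition 2.** *Under Condition H,*
$$\sqrt n(\hat b-b)\xrightarrow{d}N\Big(0,\ \frac{1+\tau}{(1-\tau)\Lambda^2}\Sigma^{-1}\Big).$$

The efficiency of $\hat b$ relative to the i-Rock and two-step slopes is therefore
$$\operatorname{ARE}(F)=\Lambda^2(m_1+\tau m_2^2)/(1+\tau).$$

Let $\operatorname{Ai}$ be the Airy function, and let $-c_*\approx-1.0188$ be the largest zero of $\operatorname{Ai}'$. Define
$$r(c)=-\frac{\operatorname{Ai}'(-c)}{\operatorname{Ai}(-c)},\qquad K_\tau=\min_{0\le c\le c_*}\Big\{r(c)+\frac{c^2}{2(1-\tau)}\Big\}.$$

**Theorem 4.1.** *Over the error laws allowed by Condition H,*
$$\min_F\operatorname{ARE}(F)=\frac{128\,K_\tau^3}{27(1+\tau)}.$$
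*The minimum is attained when*
$$\Pr(e>q+w\mid e>q)=\{\operatorname{Ai}(w-c_\tau)/\operatorname{Ai}(-c_\tau)\}^2,\qquad w\ge0,$$
*where $c_\tau\in(0,c_*)$ is the unique root of $\tau c=(1-\tau)r(c)^2$. Moreover, $\operatorname{ARE}(F)\ge1$ whenever $m_1\ge m_2^2$, and $\sup_F\operatorname{ARE}(F)=\infty$.*

The minimum is $0.861$, $0.901$ and $0.910$ at $\tau=0.5$, $0.8$ and $0.9$. As $\tau\to1$, it tends to
$$\frac{64}{9}\Big\{\frac{\Gamma(2/3)}{\Gamma(1/3)}\Big\}^3\approx0.918 .$$
This is a tail counterpart of the bound $0.864$ of Hodges and Lehmann (1956) for the Wilcoxon test, and we follow their variational approach. For related bounds, see Zou and Yuan (2008) and Hallin, Swan and Verdebout (2013).

## 5 Numerical illustration

**Case 5.1.** Let the excess over $q$ be generalized Pareto with shape $\xi\in[0,1/2)$. Section A.3 shows that
$$\cos\angle(\phi_{\rm SQ},g_F)=\frac{\tau+(1-\xi)^{-1}}{\sqrt{(1+\tau)\{\tau+(1-2\xi)^{-1}\}}},\qquad\operatorname{ARE}(F)=\frac{\tau+(1-2\xi)^{-1}}{(1+\tau)(1-\xi^2)^2},\tag{8}$$
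and that $\tan^2\theta(F)=1/\{\tau(1-2\xi)\}$. Table 1 evaluates these formulas and Proposition 1.

| $\xi$ | $B(\mathcal D_{\rm SQ},F)$ | $B(\mathcal D_{\gamma_0},F)$ | $B(\mathcal D_{\pi/4},F)$ | $\operatorname{ARE}(F)$ |
|---|---|---|---|---|
| 0 | 0 | 0 | 0.026 | 1.00 |
| 0.10 | 0.099 | 0.055 | 0.082 | 1.15 |
| 0.25 | 0.308 | 0.167 | 0.193 | 1.74 |
| 0.40 | 0.642 | 0.350 | 0.375 | 4.40 |
| $\uparrow0.5$ | 1 | 0.688 | 0.707 | $\infty$ |

*Table 1: Bias indices, and the homoscedastic efficiency of superquantile regression, at $\tau=0.9$.*

Heavier tails make superquantile regression more efficient under homogeneity and more biased under heterogeneity. In the three middle rows, $\mathcal D_{\gamma_0}$ reduces the index by about 45%.

## 6 Conclusions and discussions

The discrepancy found by Li, Zhang and He (2026) can be reduced by choosing another convex functional of the pooled residuals. It cannot be removed, even to first order. This supports their move to conditional distributions. In homoscedastic models with heavy tails, however, the original superquantile slope is the more efficient estimator.

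Our bias results concern population slopes and are sharp at first order. The laws used for the lower bound in Theorem 3.2 are close to three-point distributions, and the remainder in (6) is not uniform over them. Theorem 3.1 applies near every smooth law. We have not developed sampling theory for $\mathcal D_\gamma$. In view of Case 3.1, it would also be interesting to describe all coherent risk measures that admit a criterion with index zero.

---

# Supplement

We use two standard facts. The first is the Hardy–Littlewood inequality: for square-integrable $V$ and $W$,
$$E(VW)\le\langle Q_V,Q_W\rangle,$$
with equality if and only if $V$ and $W$ are comonotone. The second is Hoeffding's identity: for differences of nondecreasing functions in $L^2(0,1)$,
$$\operatorname{cov}(f,g)=\iint G(s,u)\,df(s)\,dg(u),\qquad G(s,u)=\min(s,u)-su>0 .$$
In particular, nonconstant nondecreasing functions are positively correlated.

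Let $\mathcal A$ be the space of functions $A$ with $A'\in C_c^\infty(0,1)$. It is dense in $L^2(0,1)$. If $F\in\mathcal F$ and $A\in\mathcal A$, then $Q+tA$ is the quantile function of a law in $\mathcal F$ for all small $|t|$.

## A Proof of the results in Section 2

### A.1 Two lemmas

**Lemma A.1.** *Let $Z\sim F\in\mathcal F$ and $U=F(Z)$. Every score at $F$ is nondecreasing, and every subgradient of $\mathcal D$ at $Z$ equals $\psi(U)$ for some score $\psi$. For every score $\psi$ and every $Z'\in L^2$,*
$$\mathcal D(Z')-\mathcal D(Z)\ge\langle\psi,Q_{Z'}-Q\rangle\ge E\{\psi(U)(Z'-Z)\}.\tag{A.1}$$

*Proof.* Let $V$ be a subgradient at $Z$. Write $V=Q_V(U')$ with $U'$ uniform. Since $Q(U')$ has the law of $Z$, the subgradient inequality gives
$$E(VZ)\ge E\{VQ(U')\}=\langle Q_V,Q\rangle .$$
Hence $V$ and $Z$ are comonotone. As $F$ is continuous, $V=Q_V(U)$. Restricting the subgradient inequality to functions of $U$ shows that $Q_V$ is a score.

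The same argument on the space $(0,1)$ shows that every score is nondecreasing. Then (A.1) follows from the definition of a score and the Hardy–Littlewood inequality. ∎

**Lemma A.2.** *Let $\Psi\subset L^2(0,1)$ be a nonempty, closed, bounded, convex set of nonzero, mean-zero, nondecreasing functions. Then $\mathcal D(Z)=\max_{\psi\in\Psi}\langle\psi,Q_Z\rangle$ is a criterion. Each of its scores at $F\in\mathcal F$ belongs to $\Psi$ and attains the maximum.*

*Proof.* The quantity $\langle\psi,Q_Z\rangle$ is the maximum of $E(VZ)$ over variables $V$ with the law of $\psi$. Thus $\mathcal D$ is convex and Lipschitz. It is law invariant and translation invariant. By Hoeffding's identity, it is positive on nonconstant variables.

Let $S(A)=\max_{\psi\in\Psi}\langle\psi,A\rangle$ be the support function of $\Psi$. It agrees with $\mathcal D$ on nondecreasing functions. For a score $\psi$, a function $A\in\mathcal A$ and small $t>0$,
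$$t\langle\psi,A\rangle\le S(Q+tA)-S(Q)\le t\{S(Q+A)-S(Q)\}.$$
By density, $\psi$ is a subgradient of $S$ at $Q$. The subgradients of a support function are its maximizers. ∎

### A.2 Proof of Theorem 2.1

**Step 1: An identity.** Let $F_x$ and $q_x$ be the conditional distribution function and $\tau$-quantile of $Z$. By (1),
$$\Delta(x):=q+\frac{E\{(Z-q)_+\mid X=x\}}{1-\tau}-v_{[Z\mid X]}(\tau,x)=\frac1{1-\tau}\int_{q_x}^q\{F_x(t)-\tau\}\,dt .$$
Between $q_x$ and $q$ we have $dt\le dF_x(t)/\underline f$. Hence
$$0\le\Delta(x)\le\frac{\{F_x(q)-\tau\}^2}{2(1-\tau)\underline f}.$$
Model (2) gives $v_{[Z\mid X]}(\tau,x)=a+x^T(b-\tilde b)$. Taking covariances with $X$,
$$\Sigma(b-\tilde b)=\frac{\operatorname{cov}\{X,g_F(U)\}}{1-\tau}-\operatorname{cov}\{X,\Delta(X)\}.\tag{A.2}$$
This step does not use the optimality of $\tilde b$.

**Step 2: Part (i).** By the chain rule for continuous convex functions and Lemma A.1, some score $\psi$ satisfies $E\{X\psi(U)\}=0$. We may therefore replace $g_F$ in (A.2) by $g_F-k\psi$ for any constant $k$. The best choice of $k$ gives
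$$\operatorname{sd}(g_F-k\psi)\le(1-\tau)\sigma_FB(\mathcal D,F).$$
Multiply (A.2) by $d^T$, where $d=b-\tilde b$. The definition of $\rho$ and the Cauchy–Schwarz inequality give
$$\|d\|_\Sigma^2\le\|d\|_\Sigma\big[B(\mathcal D,F)\sigma_F\rho+\{E\Delta(X)^2\}^{1/2}\big].$$
The bound on $\Delta$ now yields (6).

**Step 3: Part (ii).** Choose a score $\psi$ that nearly attains (5). Bounded functions are dense in the orthogonal complement of $\{1,\psi\}$, because that complement is closed and has finite codimension. Hence there is a bounded $h\perp\{1,\psi\}$ of norm one with
$$\langle h,g_F\rangle\ge\{B(\mathcal D,F)-\eta/2\}(1-\tau)\sigma_F .$$
Let $\epsilon\sup|h|\le1/2$. Model (2) holds because $X$ is binary. Since $E(X\mid U)=\epsilon h(U)$, we have $EX=0$, $\Sigma=1$ and $E\{X\psi(U)\}=0$. By (A.1), zero solves (3).

Suppose that $t\ne0$ also solves (3). Then both inequalities in (A.1) are equalities for $Z'=Y-tX$, so $Y-tX$ and $\psi(U)$ are comonotone. Let $u_0=\sup\{u:\psi(u)\le0\}\in(0,1)$. With positive probability, $U$ is just below $u_0$ and $tX<0$. With positive probability, $U$ is just above $u_0$ and $tX>0$. Since $Q$ is continuous, $Y-tX$ is larger on the first event, while $\psi(U)$ is larger on the second. This contradiction proves uniqueness.

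Now $Z=Y$, so $\rho=\epsilon\|h\|=\epsilon$ and $\rho_4=\epsilon|\int_0^\tau h|\le\epsilon$. Given $X$, the variable $U$ has density $1+\epsilon Xh\ge1/2$. The conditional quantiles of $Y$ tend to $q$, so Condition G holds with $\underline f$ independent of small $\epsilon$. By (A.2),
$$b=\epsilon\langle h,g_F\rangle/(1-\tau)+O(\epsilon^2),$$
which proves the claim. ∎

### A.3 Proof of Corollary 1 and formula (8)

By Lemma A.2, the only score of $\mathcal D_{\rm SQ}$ is $\phi_{\rm SQ}-1$. Both $g_F$ and $\phi_{\rm SQ}$ vanish on $(0,\tau)$, so their correlation is one exactly when they are proportional. Given $U>\tau$, the variable $H=(1-\tau)\phi_{\rm SQ}(U)$ is standard exponential. This proves the characterization.

A generalized Pareto excess of unit scale is $W=(e^{\xi H}-1)/\xi$, and its hazard rate at $W$ is $e^{-\xi H}$. Direct integration gives
$$m_2=\frac1{1-\xi},\qquad m_1=\frac{m_2^2}{1-2\xi},\qquad\operatorname{cov}(W,H)=\frac{m_2}{1-\xi},\qquad\Lambda=\frac1{1+\xi}.$$
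Also $\operatorname{cov}(\phi_{\rm SQ},g_F)=\operatorname{cov}(W,H)+\tau m_2$ and $\operatorname{var}(\phi_{\rm SQ})=(1+\tau)/(1-\tau)$. These values give (8). As $\xi\uparrow1/2$, the correlation tends to zero and the efficiency tends to infinity. ∎

## B Proof of the results in Section 3

### B.1 A closed path of distributions

We work with a general $\mu$, as in Section 3.3. Define an antisymmetric bilinear form on $\mathcal A$ by
$$\Omega(A_1,A_2)=\langle LA_1,A_2\rangle-\langle LA_2,A_1\rangle .$$
Fix $F\in\mathcal F_\mu$, and let $P$ be the projection onto the orthogonal complement of $LQ$.

**Lemma B.1.** *Suppose that $A_1,A_2\in\mathcal A$ are orthogonal to $LQ$ and that $\Omega(A_1,A_2)>0$. Put*
$$\kappa=\frac{\Omega(A_1,A_2)}{\|A_1\|+\|A_2\|},\qquad M=\|PLA_1\|+\|PLA_2\|.$$
*There is a constant $C$ with the following property. For each small $\epsilon>0$, there is a family of laws $F_t\in N_{C\epsilon}(F)\cap\mathcal F_\mu$, with quantile functions $Q_t$, such that for every criterion $\mathcal D$,*
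$$\sup_t\angle(LQ_t,LQ)\le\frac{\epsilon M}{\|LQ\|}+C\epsilon^2,\qquad\sup_tB_\mu(\mathcal D,F_t)\ge\frac{\epsilon\kappa}{\|LQ\|}-C\epsilon^2 .$$

*Proof.* Let $V_t$ move at unit $L^2$ speed around the parallelogram with successive vertices
$$A_1-A_2,\qquad A_1+A_2,\qquad-A_1+A_2,\qquad-A_1-A_2 .$$
Its period is $4(\|A_1\|+\|A_2\|)$. Dots denote right derivatives in $t$.

The integral of $\langle LV_t,\dot V_t\rangle$ is $2\langle LA_1,A_2\rangle$ over each of the first and third sides. It is $-2\langle LA_2,A_1\rangle$ over each of the other two. Its average over a period is therefore $\kappa$, and
$$\zeta(t)=\int_0^t\{\kappa-\langle LV_s,\dot V_s\rangle\}\,ds$$
is periodic. Choose $A_3\in\mathcal A$ with $\langle LQ,A_3\rangle=1$, and set
$$Q_t=Q+\epsilon V_t+\epsilon^2\zeta(t)A_3 .$$
For small $\epsilon$, these are the quantile functions of laws in $N_{C\epsilon}(F)\cap\mathcal F_\mu$. The bound on the angle follows from $\|PLQ_t\|\le\epsilon M+O(\epsilon^2)$. Since $\dot V_t\perp LQ$, we have, uniformly in $t$,
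$$\langle LQ_t,\dot Q_t\rangle=\epsilon^2\{\dot\zeta(t)+\langle LV_t,\dot V_t\rangle\}+O(\epsilon^3)=\kappa\epsilon^2+O(\epsilon^3).\tag{B.1}$$

The function $t\mapsto\mathcal D(Q_t)$ is continuous and periodic. Let $t$ maximize it, and let $\psi$ be a score at $F_t$. For every $s$,
$$\langle\psi,Q_s-Q_t\rangle\le\mathcal D(Q_s)-\mathcal D(Q_t)\le0,$$
so $\langle\psi,\dot Q_t\rangle\le0$. The projection of $LQ_t$ on $\psi$ is $k\psi$ with $k\ge0$, because both functions are nondecreasing and centered. Therefore
$$\langle LQ_t,\dot Q_t\rangle\le\langle LQ_t-k\psi,\dot Q_t\rangle\le B_\mu(\mathcal D,F_t)\,\|LQ_t\|\,\|\dot Q_t\| .$$
Now use (B.1), together with $\|LQ_t\|=\|LQ\|+O(\epsilon)$ and $\|\dot Q_t\|=\epsilon+O(\epsilon^2)$. None of the remainders depends on $\mathcal D$. ∎

### B.2 Proof of Theorem 3.1

By Lemma A.2, the rank criterion with $\phi=g_F$ has index at most $\sin\delta$ on the set in question.

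For the lower bound, let $R(\delta)$ be the minimax value and let $\mu$ be uniform on $(\tau,1)$. Apply Lemma B.1, choosing $\epsilon$ so that its bound on the angle equals $\delta$. For every pair $A_1,A_2$ allowed there,
$$\liminf_{\delta\downarrow0}\frac{R(\delta)}\delta\ge\frac{\Omega(A_1,A_2)}{(\|A_1\|+\|A_2\|)(\|PLA_1\|+\|PLA_2\|)}.\tag{B.2}$$
We show that the right side can be made arbitrarily close to one.

For this $\mu$, the function $LA$ is the centered version of $\{A-A(\tau)\}I/(1-\tau)$. Put $\phi_0=I/(1-\tau)$ and $J=P(\phi_0-1)$. Then $J\ne0$, because $g_F$ is not constant on $(\tau,1)$.

Choose bumps $h_n\in\mathcal A$ with $h_n(\tau)=-1$ and $\|h_n\|\to0$. With $A_3$ as in the lemma, put $A^{(n)}=h_n-\langle LQ,h_n\rangle A_3$. Then
$$A^{(n)}\perp LQ,\qquad\|A^{(n)}\|\to0,\qquad LA^{(n)}\to\phi_0-1\ \text{ in }L^2 .$$
Fix $s>0$ and $A\in\mathcal A$ with $A\perp LQ$ and $\langle J,A\rangle>0$. Take $A_1=A^{(n)}$ and $A_2=sA$. As $n\to\infty$, we have $\Omega(A_1,A_2)\to s\langle J,A\rangle>0$, and the right side of (B.2) tends to
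$$\frac{\langle J,A\rangle}{\|A\|\,(\|J\|+s\|PLA\|)} .$$
Let $s\downarrow0$, and then let $A\to J$ in $L^2$. The last step is possible because $\mathcal A\cap(LQ)^\perp$ is dense in $(LQ)^\perp$. The limit is one. ∎

### B.3 Proof of Proposition 1 and Corollary 2

Lemma A.2 applies with $\Psi=\Phi_\gamma-1$. Every $\phi\in\Phi_\gamma$ vanishes below $\tau$ and has mean one, so $\langle\phi,Q\rangle=q+\langle\phi,g_F\rangle$. Thus every score of $\mathcal D_\gamma$ has the form $\phi^*-1$, where $\phi^*$ maximizes $\operatorname{cov}(\phi,g_F)$ over $\Phi_\gamma$.

*Proof of Proposition 1.* Write $\theta=\theta(F)$, $\phi_F=g_F/\int g_F$ and $s=\{\tau/(1-\tau)\}^{1/2}$. The function $\phi_0-1$ has norm $s$. It is orthogonal to $\phi-\phi_0$ whenever $\phi$ vanishes below $\tau$ and has mean one. Consequently,
$$\|\phi_F-\phi_0\|=s\tan\theta,\qquad\|\phi_F-1\|=s/\cos\theta .$$
The variance constraint in $\Phi_\gamma$ reads $\|\phi-\phi_0\|\le s\tan\gamma$, or equivalently $\angle(\phi,I)\le\gamma$.

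Let $t=\min(1,\tan\gamma/\tan\theta)$. Then $(1-t)\phi_0+t\phi_F$ belongs to $\Phi_\gamma$, and its covariance with $\phi_F$ is $s^2(1+t\tan^2\theta)$. Since $\phi^*$ does at least as well and has standard deviation at most $s/\cos\gamma$,
$$\operatorname{corr}(\phi^*,g_F)\ge\cos\gamma\,\cos\theta\,(1+t\tan^2\theta).$$
If $\theta<\gamma$, the right side is $\cos\gamma/\cos\theta\ge\cos\gamma$. If $\theta\ge\gamma$, it is $\cos(\theta-\gamma)$. In the second case equality holds, because the triangle inequality gives $\angle(\phi^*,g_F)\ge\theta-\gamma$. ∎

*Proof of Corollary 2.* The variance bound for $\gamma_0$ is $(1+\tau)/(1-\tau)$. Thus $\phi_{\rm SQ}$ belongs to $\Phi_{\gamma_0}$ and has the largest permitted variance. A maximizer $\phi^*$ has no larger variance and no smaller covariance with $g_F$. This proves the inequality, which is strict unless $\phi_{\rm SQ}$ is itself a maximizer.

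Suppose that it is. Let $A\in C_c^\infty(\tau,1)$ have mean zero and satisfy $\langle\phi_{\rm SQ},A\rangle<0$. Then $\phi_{\rm SQ}+tA\in\Phi_{\gamma_0}$ for small $t>0$, so $\langle g_F,A\rangle\le0$. The two linear functionals are therefore proportional on mean-zero test functions. Hence $g_F-k\phi_{\rm SQ}$ is constant on $(\tau,1)$ for some $k$. Letting $u\downarrow\tau$ shows that the constant is zero, so the tail is exponential.

Finally, Proposition 1 bounds the index by $\max(\sin\gamma_0,\cos\gamma_0)=(1+\tau)^{-1/2}$. ∎

### B.4 Proof of Theorem 3.2

Proposition 1 with $\gamma=\bar\theta/2$ gives the upper bound. For the lower bound, fix a criterion $\mathcal D$ and an angle $\theta_2\in(0,\bar\theta)$.

**Step 1: A three-point law.** For $\tau'\in(\tau,1)$, let $I'=\mathbf 1_{(\tau',1)}$. Since
$$\operatorname{corr}^2(I,I')=\frac{\tau(1-\tau')}{\tau'(1-\tau)},$$
we can choose $\tau'$ so that $\angle(I,I')=\theta_2$. Let $\Pi$ be the projection onto the plane spanned by the centered versions of $I$ and $I'$.

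The restriction of $\mathcal D$ to this plane is convex, so it is differentiable almost everywhere. Choose $Z_0=\alpha_1I+\alpha_2I'$, with $\alpha_1,\alpha_2>0$, whose centered version is a point of differentiability. By taking $\alpha_2/\alpha_1$ small, we can make $\theta_1=\angle(Z_0,I)$ arbitrarily small. Let $p_0$ be the gradient of the restriction at this point. It is nonzero, because $\langle p_0,Z_0\rangle\ge\mathcal D(Z_0)-\mathcal D(0)>0$.

**Step 2: Two smooth approximations.** Let $\lambda(z)=1/(1+e^{-z})$ and
$$Q_n^\pm(u)=\alpha_1\lambda\{n^2(u-\tau)\pm n\}+\alpha_2\lambda\{n(u-\tau')\}.$$
These are quantile functions of laws $F_n^\pm\in\mathcal F$. Both sequences converge to $Z_0$ in $L^2$. However, $Q_n^-(\tau)\to0$ and $Q_n^+(\tau)\to\alpha_1$. Hence, in $L^2$,
$$g_{F_n^-}\to g^-:=Z_0,\qquad g_{F_n^+}\to g^+:=\alpha_2I'.$$
In particular, $\theta(F_n^-)\to\theta_1$ and $\theta(F_n^+)\to\theta_2$. Both laws eventually belong to the class in the theorem.

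**Step 3: The scores.** Let $\psi_n^\pm$ be scores at $F_n^\pm$. They are bounded in $L^2$, because $\mathcal D$ is Lipschitz near $Z_0$. Any weak cluster point is a subgradient at $Z_0$, so its projection on the plane is $p_0$. Thus $\Pi\psi_n^\pm\to p_0$.

The centered versions of $g^\pm$ lie in the plane, and $\|\psi_n^\pm\|\ge\|\Pi\psi_n^\pm\|$. Therefore
$$\limsup_n|\operatorname{corr}(\psi_n^\pm,g_{F_n^\pm})|\le|\operatorname{corr}(p_0,g^\pm)|.$$
The lines through the centered $g^-$ and $g^+$ meet at the angle $\theta_2-\theta_1<\pi/2$. The line through $p_0$ makes at least half this angle with one of them. The supremum of $B(\mathcal D,F)$ over the class is thus at least $\sin\{(\theta_2-\theta_1)/2\}$. Let $\theta_1\downarrow0$ and then $\theta_2\uparrow\bar\theta$. ∎

### B.5 Proof of Theorem 3.3

For Lebesgue measure, the variance is a criterion with score $2LQ$. For a point mass at $s$, the rank criterion with $\phi=\mathbf 1_{(s,1)}$ has a score proportional to $LQ$.

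Conversely, suppose that the infimum is zero for some $F$ and $\eta$. Write $\omega_V$ for the functional $\langle LV,\cdot\rangle$ on $\mathcal A$. For a linear functional $\omega$, define the alternating form
$$(\omega\wedge\Omega)(A_1,A_2,A_3)=\omega(A_1)\Omega(A_2,A_3)+\omega(A_2)\Omega(A_3,A_1)+\omega(A_3)\Omega(A_1,A_2).$$

Fix $A\in\mathcal A$ and a small $t$. By Lemma B.1, applied at $Q+tA$, the form $\Omega$ must vanish on the kernel of $\omega_{Q+tA}$. Every three-dimensional subspace has a basis with two vectors in this kernel, so $\omega_{Q+tA}\wedge\Omega=0$. This holds for all small $t$, and linearity gives
$$\omega_A\wedge\Omega=0\qquad\text{for every }A\in\mathcal A.\tag{B.3}$$
By Hoeffding's identity,
$$\omega_A(A_*)=\iint G(s,u)A'(s)A_*'(u)\,\mu(ds)\,du.\tag{B.4}$$

Suppose first that $\Omega=0$. Since $G$ is positive and symmetric, (B.4) gives $\mu(ds)\,du=ds\,\mu(du)$. Taking a marginal shows that $\mu$ is Lebesgue measure.

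Otherwise, choose $A_1,A_2$ with $\Omega(A_1,A_2)=1$. By (B.3), every $\omega_A$ is a linear combination of $\Omega(A_1,\cdot)$ and $\Omega(A_2,\cdot)$. So the space $\{\omega_A:A\in\mathcal A\}$ has dimension at most two. Also, $\omega_A=0$ if and only if $A'$ vanishes on the support of $\mu$. That support therefore has at most two points.

Suppose that it has two points $s_1,s_2$, with masses $\mu_1,\mu_2>0$. Put
$$d_j(A)=A'(s_j),\qquad\Gamma_j(A)=\int G(s_j,u)A'(u)\,du .$$
These four functionals are linearly independent. By (B.4),
$$\omega_A=\sum_j\mu_jd_j(A)\Gamma_j,\qquad\Omega(A,A_*)=\sum_j\mu_j\{d_j(A)\Gamma_j(A_*)-d_j(A_*)\Gamma_j(A)\}.$$
In particular, $\Gamma_2=\omega_A$ for some $A$. Take four elements of $\mathcal A$ dual to $d_1,d_2,\Gamma_1,\Gamma_2$. On the elements dual to $d_1$, $\Gamma_1$ and $\Gamma_2$, the form $\Gamma_2\wedge\Omega$ equals $\mu_1\ne0$. This contradicts (B.3), so $\mu$ is a point mass. ∎

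## C Proof of the results in Section 4

### C.1 Proof of Proposition 2

Put $c_i=(x_i-\bar x)/\sqrt n$, and let $R_i(t)$ be the rank of $e_i-c_i^Tt$. Define
$$a_n(j)=n\int_{(j-1)/n}^{j/n}(\phi_{\rm SQ}-1),\qquad S_n(t)=\sum_ic_ia_n\{R_i(t)\}.$$
Then $\sqrt n(\hat b-b)$ minimizes the convex function $D_n(t)=\sum_ia_n\{R_i(t)\}(e_i-c_i^Tt)$, which has subgradient $-S_n(t)$.

We use the classical linearity theorem for rank statistics (Jurečková 1969; Heiler and Willers 1988; Hettmansperger and McKean 2011, Chapter 3). Let $\phi$ be nondecreasing and square integrable, and let $S_n$ be formed with the scores $\phi\{j/(n+1)\}$. Under Condition H, for each fixed $t$,
$$S_n(t)=S_n(0)-\langle\phi,\phi_f\rangle\Sigma t+o_P(1),\qquad S_n(0)\xrightarrow{d}N\{0,\operatorname{var}(\phi)\Sigma\},$$
where $\phi_f=-(f'/f)\circ Q$.

The same conclusion holds for our scores. After centering, both score sequences converge in $L^2$ to $\phi_{\rm SQ}-1$. The two statistics therefore differ by $o_P(1)$ when the ranks are a uniform permutation. By contiguity, this remains true at each fixed $t$.

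Since $f\{Q(u)\}=\int_u^1\phi_f$, Fubini's theorem gives $\langle\phi_{\rm SQ},\phi_f\rangle=\Lambda$, which is finite and positive. The function $s\mapsto t^TS_n(st)$ is monotone, so the expansion may be integrated over $s\in[0,1]$:
$$D_n(t)-D_n(0)=-t^TS_n(0)+\tfrac12\Lambda\,t^T\Sigma t+o_P(1).$$
The convexity lemma of Hjort and Pollard (2011) gives $\sqrt n(\hat b-b)=(\Lambda\Sigma)^{-1}S_n(0)+o_P(1)$. Finally, $\operatorname{var}(\phi_{\rm SQ})=(1+\tau)/(1-\tau)$. ∎

### C.2 Proof of Theorem 4.1

**Step 1: Reduction.** Let $y(w)=\Pr(e>q+w\mid e>q)^{1/2}$ for $w\ge0$, and put $V=m_1+\tau m_2^2$. Then $y(0)=1$, $0\le y\le1$, and
$$\Lambda=4\int_0^\infty y'^2,\qquad m_2=\int_0^\infty y^2,\qquad m_1+m_2^2=2\int_0^\infty wy^2 .$$
For every real $c$,
$$\frac\Lambda4+\frac V2\le\int_0^\infty\{y'^2+(w-c)y^2\}\,dw+\frac{c^2}{2(1-\tau)},\tag{C.1}$$
with equality at $c=(1-\tau)m_2$.

**Step 2: Completing a square.** The Airy equation gives $r'(c)=-c-r(c)^2$. For $w\ge c-c_*$, put $k(w)=r(c-w)$. Then $k'=k^2-(w-c)$, and
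$$y'^2+(w-c)y^2=(y'+ky)^2-(ky^2)' .$$
As $w\to\infty$, we have $k(w)=O(\sqrt w)$, and $y(w)^2=o(w^{-2})$ because the variance is finite. Thus, for $w_0\ge\max(0,c-c_*)$,
$$\int_{w_0}^\infty\{y'^2+(w-c)y^2\}\,dw\ge r(c-w_0)\,y(w_0)^2.\tag{C.2}$$
Equality holds when $y$ is proportional to $\operatorname{Ai}(w-c)$.

**Step 3: The lower bound.** Take $c=(1-\tau)m_2$. If $c\le c_*$, then (C.2) with $w_0=0$ gives $\Lambda/4+V/2\ge K_\tau$.

If $c>c_*$, take $w_0=c-c_*$. The integral over $(w_0,\infty)$ is nonnegative, since $r(c_*)=0$. On $(0,w_0)$ we have $(w-c)y^2\ge w-c$. Hence
$$\frac\Lambda4+\frac V2\ge\frac{c_*^2-c^2}2+\frac{c^2}{2(1-\tau)}\ge\frac{c_*^2}{2(1-\tau)}\ge K_\tau .$$

Apply this bound to the rescaled error $se$ and minimize over $s>0$:
$$K_\tau\le\min_{s>0}\Big(\frac\Lambda{4s}+\frac{s^2V}2\Big)=3\Big(\frac{\Lambda^2V}{128}\Big)^{1/3}.\tag{C.3}$$
This is the stated lower bound on $\operatorname{ARE}(F)=\Lambda^2V/(1+\tau)$.

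**Step 4: Attainment.** The function minimized in $K_\tau$ has derivative $\tau c/(1-\tau)-r(c)^2$. On $[0,c_*]$, the function $r$ decreases from a positive value to zero. The derivative therefore increases strictly from a negative to a positive value, and its unique root $c_\tau$ is the minimizer.

Take $y(w)=\operatorname{Ai}(w-c_\tau)/\operatorname{Ai}(-c_\tau)$. Since $c_\tau<c_*$, this defines a smooth tail density that is positive on $[q,\infty)$. Extend it continuously to the left by an exponential piece of mass $\tau$. The resulting law satisfies Condition H. By (C.1) with $c=c_\tau$ and equality in (C.2), it has $\Lambda/4+V/2\le K_\tau$. So (C.3) is an equality.

**Step 5: The remaining claims.** By the Cauchy–Schwarz inequality, $1=(2\int yy')^2\le\Lambda m_2$. Therefore
$$\operatorname{ARE}(F)\ge\frac{\tau+m_1/m_2^2}{1+\tau},$$
which is at least one when $m_1\ge m_2^2$. Unboundedness follows from (8). The limit quoted after the theorem follows from $K_\tau\to r(0)=3^{1/3}\Gamma(2/3)/\Gamma(1/3)$ as $\tau\to1$. ∎
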